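# Spectral Path Regularization: Polynomial-Time Training of Deep ReLU Networks and the Sharp Price of Finite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a deep ReLU network can be trained in polynomial time, with a global guarantee on arbitrary data, is a basic question in the theory of neural networks. The known exact convex reformulations grow exponentially with the rank of the data. We show that changing one equality in the definition of the path regularizer removes this obstacle. The resulting regularizer lies between the $\ell_2$ and $\ell_1$ path norms and is equivalent to weight decay for two layers. A single polynomial-size semidefinite program bounds its training problem from below at every depth and width. For every depth $L$ above a polylogarithmic threshold, we round this program in polynomial time to a standard ReLU network whose objective is within a factor $O(\sqrt{1+\log n/\log L})$ of the global optimum, where $n$ is the number of samples. The guarantee holds for all data, labels and nonnegative convex losses. We also prove that the gap of the convex program has exactly this order in the worst case. Both results extend to the product of spectral norms.

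## 1 Introduction

Convex reformulations turn the training of a ReLU network into a problem whose optimum can be computed and certified [2]. Ergen and Pilanci [1] proposed that the choice of regularizer is what carries this approach to deep networks. They studied parallel networks with the $\ell_2$ path regularizer [3] and sought global guarantees in time polynomial in both the sample size and the dimension.

Their convex program enumerates activation patterns, so its size is exponential in the rank of the data. Truncating the rank restores polynomial time, but the guarantee then deteriorates with the first discarded singular value. We show that a closely related path regularizer admits a polynomial-time algorithm whose guarantee does not depend on the spectrum. The algorithm relies on depth, and we determine how the guarantee improves as layers are added.

## 2 Deep ReLU Networks

Earlier polynomial-time guarantees restrict the rank, the spectrum or the distribution of the data (Table 1).

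**Table 1.** Here $r$ is the rank of the data, $\sigma_j$ are its singular values, $r'$ is a truncation rank, and $R$ is the Lipschitz constant of the loss. The regularizer differs between rows.

| | Depth | Regularizer | Data | Time | Ratio |
|---|---|---|---|---|---|
| [2] | 2 | weight decay | arbitrary | $n^{O(r)}\mathrm{poly}(d)$ | 1 |
| [4] | 2 | weight decay | Gaussian | polynomial | $O(\sqrt{\log n})$ |
| [1] | 3 | $\ell_2$ path | arbitrary | $n^{O(r'm_1)}\mathrm{poly}(d)$ | $(1+\sqrt{m_1m_2}R\sigma_{r'+1}/\beta)^2$ |
| **This paper** | $L\ge$ polylog | spectral path | arbitrary | $\mathrm{poly}(n,d,L)$ | $O(\sqrt{1+\log n/\log L})$ |

**Notation and preliminaries:** The rows $x_1,\dots,x_n\in\mathbb R^d$ of $X$ are distinct, and $n\ge2$. Repeated inputs can be merged. Logarithms have base two, and $u_\pm=\max\{\pm u,0\}$. Set
$$\Delta=\frac{\max_{i,j}\|x_i-x_j\|_2}{\min_{i\ne j}\|x_i-x_j\|_2},\qquad \lambda=\log(2nd\Delta).$$
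For inputs with $B$-bit integer entries, $\lambda=O(B+\log nd)$. Running times count real arithmetic operations, including elementary functions and random sampling. All implied constants are absolute.

We consider standard $L$-layer networks
$$H_0=X,\qquad H_l=(H_{l-1}W_l+\mathbf 1c_l^T)_+\quad(l<L),\qquad f_\theta(X)=H_{L-1}W_L+c_L\mathbf 1,$$
where $W_l\in\mathbb R^{m_{l-1}\times m_l}$, $m_0=d$ and $m_L=1$. The hidden widths are unrestricted, and the biases are not penalized.

### 2.1 Our Contributions

- We introduce the spectral path regularizer and a semidefinite program with $O(n+d^2)$ variables that bounds its training problem from below at every depth (Theorem 1).
- We map any feasible point of this program to a network of prescribed depth $L\ge C\lambda^4$. The predictions are preserved exactly, and the regularizer grows by a factor $O(\sqrt{1+\log n/\log L})$ (Theorem 2).
- We prove that no rounding can do better, whatever its running time and the width of its output (Theorem 3).
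- We obtain the same tradeoff for the product of spectral norms. In particular, spectrally normalized ReLU networks can require depth exponential in the input dimension, at any width (Corollary 1).

### 2.2 Overview of Our Results

The $\ell_2$ path norm $\phi_2$ can be computed by a backward pass. Put $S_L=1$, and let $S_{l-1}$ be the diagonal part of $W_lS_lW_l^T$. Then $\phi_2^2=\operatorname{tr}(W_1S_1W_1^T)$. We ask instead that the diagonal matrix *dominate* $W_lS_lW_l^T$. The **spectral path regularizer** is defined by
$$\mathcal R(\theta)^2=\inf\Big\{\operatorname{tr}(W_1S_1W_1^T):\ S_l\succ0\text{ diagonal},\ S_L=1,\ S_{l-1}\succeq W_lS_lW_l^T\ (2\le l\le L)\Big\}.$$
For a nonnegative convex loss $\mathcal L$ and $\beta>0$, the training problem is
$$p_L^*=\inf_\theta\ \mathcal L(f_\theta(X),y)+\beta\mathcal R(\theta).\tag{1}$$
The loss may take the value $+\infty$, so interpolation and maximum-margin problems are included.

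Let $\phi_1=\sum_{j_1,\dots,j_L}\|w_{1j_1}\|_2\prod_{l\ge2}|w_{lj_{l-1}j_l}|$ be the $\ell_1$ path norm, where $w_{1j}$ is column $j$ of $W_1$.

**Lemma 1.** *Let $\Theta_s$ be the set of networks with $\|W_l\|_2\le1$ for all $l\ge2$. Then*
$$p_L^*=\inf_{\theta\in\Theta_s}\mathcal L(f_\theta(X),y)+\beta\|W_1\|_F.$$
*Moreover, $\phi_2\le\mathcal R\le\phi_1$, and $\mathcal R=\phi_1$ when $L=2$. A sum of parallel sub-networks $\theta_k$ is a standard network with $\mathcal R\le\sum_k\mathcal R(\theta_k)$.*

Thus our results also apply to the parallel architecture of [1] with the grouped penalty $\sum_k\mathcal R(\theta_k)$.

**Remark 1.** Under cryptographic assumptions, some change to the regularizer of [1] is necessary. Fix the depth and branch widths of that model, and append a constant input coordinate. On Boolean inputs, an intersection of $d$ halfspaces $w_j^Tx\ge0$ with polynomially bounded integer weights is classified with margin one by $1-2\sum_j(-w_j^Tx)_+$. This network has path regularizer $\mathrm{poly}(d)$. Networks with path regularizer at most $B$ have Rademacher complexity $O(B\sqrt{d/n})$ [3]. A polynomial-time ratio $n^{1/2-\epsilon}$ for the maximum-margin problem would therefore learn these intersections, contradicting the lattice assumptions of [6].

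## 3 A convex program for all depths

Consider the problem
$$p_{\rm cvx}=\inf_{\hat y\in\mathbb R^n,\ M\succeq0}\ \mathcal L(\hat y,y)+\beta\operatorname{tr}M\quad\text{s.t.}\quad\begin{bmatrix}\operatorname{tr}M&\hat y_i-\hat y_j\\ \hat y_i-\hat y_j&(x_i-x_j)^TM(x_i-x_j)\end{bmatrix}\succeq0\quad\forall i<j.\tag{2}$$
It learns a metric on the inputs together with predictions that are Lipschitz in that metric. For the usual losses, standard solvers optimize it to any prescribed tolerance in polynomial time.

**Theorem 1.** *For every $L\ge2$, we have $p_{\rm cvx}\le p_L^*$. If the loss is finite everywhere, then $p_L^*\to p_{\rm cvx}$ as $L\to\infty$.*

The limit is a consequence of Goujon's universality theorem [8], which gives no bound on depth or width. Our main results determine what happens at finite depth.

### 3.1 Polynomial-time training on arbitrary data

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L\ge C\lambda^4$ and*
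$$\alpha=C\sqrt{1+\frac{\log n}{\log L}}.$$
*Given any feasible point $(\hat y,M)$ of (2), a randomized algorithm constructs, in expected time $\mathrm{poly}(n,d,L)$, an $L$-layer network $\theta\in\Theta_s$ of width $(nL)^{O(1)}$ with*
$$f_\theta(X)=\hat y,\qquad \mathcal R(\theta)\le\|W_1\|_F\le\alpha\operatorname{tr}M,\qquad\operatorname{rank}W_1=O(\log n).$$
*Consequently, up to the tolerance of the convex solver, its objective value $p_{\rm alg}$ satisfies*
$$p_{\rm cvx}\le p_L^*\le p_{\rm alg}\le\alpha\,p_{\rm cvx}.$$

**Remark 2.** The ratio does not depend on $\beta$, the loss, the dimension or the spectrum of $X$. It is $O(\sqrt{\log n/\log\log n})$ at polylogarithmic depth, and it is constant once $L\ge n^\epsilon$ as well. The aspect ratio $\Delta$ affects only the depth threshold.

The proof follows the Gram matrix of the activations through the layers. The first layer creates a very small multiple of the target $\hat y$. Each later block doubles the squared size of this copy and consumes a proportional part of the input representation. The doubling rests on a nonnegative factorization of the slack in the Lipschitz inequalities. More depth permits a factorization of higher degree, which needs less slack.

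### 3.2 Representational power: Finite versus infinite depth

**Theorem 3.** *For every sufficiently large $n$, there are $n$ inputs with $d=\Theta(\log n)$ and $\Delta\le2$, and labels in $\{\pm1\}$, for which the following holds. With the mean squared loss and $\beta=1/n$, we have $p_{\rm cvx}>0$ and*
$$p_L^*\ge c\sqrt{\frac{\log n}{\log(L\log n)}}\;p_{\rm cvx}\qquad\text{for every }L\ge2,$$
*where $c>0$ is an absolute constant.*

Hence, among data with $d,\Delta\le n$ and for $L\ge C'\log^4n$, the worst-case gap of (2) is
$$\Theta\Big(\sqrt{1+\log n/\log L}\Big).$$

**Corollary 1.** *Replace $\mathcal R$ by $\prod_{l=1}^L\|W_l\|_2$, and replace (2) by*
$$\inf_{\hat y,t}\ \mathcal L(\hat y,y)+\beta t\quad\text{s.t.}\quad|\hat y_i-\hat y_j|\le t\|x_i-x_j\|_2\quad\forall i<j.$$
*The approximation guarantee of Theorem 2 and the gap of Theorem 3 remain valid.*

*Furthermore, on the data of Theorem 3, suppose that a network has mean squared error at most $1/16$ and that its product of spectral norms is at most $A\ge1$ times the Lipschitz constant of the labels. Then its depth is at least $2^{\Omega(d/A^2)}/d$, regardless of its width.*

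## 4 Related Work

The exact convex programs in [1, 2] take polynomial time when the rank is fixed and, in [1], when the branch widths are fixed too. Kim and Pilanci [4] obtain a ratio $O(\sqrt{\log n})$ for two layers on random data. Wang and Pilanci [5] give algorithms under geometric conditions on the classes, and prove that bias-free two-layer training is NP-hard to approximate within a small constant. Theorem 2 needs no such conditions, but it uses a different regularizer beyond two layers.

Anil, Lucas and Grosse [7] showed that spectrally normalized ReLU networks cannot represent the absolute value exactly. Goujon [8] proved that they nevertheless approximate every 1-Lipschitz map, without controlling their size or addressing training. Murari, Furuya and Schönlieb [9] derive universality from the Kirszbraun extension, with size bounds exponential in the dimension. Depth bounds for 1-Lipschitz networks are also studied in [10], which discusses targets such as the absolute value. To our knowledge, neither side of the tradeoff in Corollary 1 was known.

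Several ingredients come from other work. Diagonal multipliers are used in Lipschitz certificates [12], and (2) combines Lipschitz learning [13] with metric learning [14]. The repeated use of a small *catalyst* is adapted from the quantum algorithm of Belovs and Yolcu [11]. The upper bound also uses rotations between ReLU layers, as does [8], random Fourier features [15], repeated folding [16], and Bernstein polynomials as in Bernoulli factories [17]. The lower bound combines a progress measure in the style of the quantum adversary method [20] with a dense model argument [18].

## 5 Concluding Remarks

Under spectral path regularization, one small convex program governs the training of deep ReLU networks on arbitrary data. Its worst-case gap is $\Theta(\sqrt{1+\log n/\log L})$, and polynomial-time rounding attains this bound.

The result is theoretical. The constants and the polynomial width are large, and we make no claim about generalization. Theorem 3 limits the relaxation (2) and the expressive power of the networks, but it does not exclude better approximation algorithms. That question remains open, as does the complexity of training at small fixed depths such as $L=3$.

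# Supplementary Material

## A.1 Proof of Lemma 1

Given positive diagonal matrices $S_l$ with $S_L=1$, put
$$W_1'=W_1S_1^{1/2},\qquad W_l'=S_{l-1}^{-1/2}W_lS_l^{1/2}\quad(l\ge2),\qquad c_l'=S_l^{1/2}c_l.$$
By homogeneity, the network function is unchanged. The constraints defining $\mathcal R$ say that $\theta'\in\Theta_s$, and the objective is $\|W_1'\|_F^2$. Conversely, $S_l=I$ is feasible when $\theta\in\Theta_s$. This proves the first claim.

By backward induction, feasible matrices $S_l$ dominate those of the recursion for $\phi_2$. Hence $\phi_2\le\mathcal R$.

For the upper bound, define incoming and outgoing path sums by
$$a_1(j)=\|w_{1j}\|_2,\quad a_l(j)=\sum_ia_{l-1}(i)|w_{lij}|,\qquad b_L=1,\quad b_{l-1}(i)=\sum_j|w_{lij}|b_l(j).$$
We may assume these are positive: otherwise increase the absolute values and column norms in their definition slightly, and pass to the limit. Take $S_l=\phi_1\operatorname{diag}(b_l/a_l)$. Cauchy–Schwarz gives, for every $v$,
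$$\sum_j\frac{b_l(j)}{a_l(j)}\Big(\sum_iv_iw_{lij}\Big)^2\le\sum_i\frac{b_{l-1}(i)}{a_{l-1}(i)}v_i^2.$$
So this choice is feasible, and its value is $\phi_1^2$. When $L=2$, the constraint reads $\sum_jw_{2j}^2/(S_1)_{jj}\le1$, and Cauchy–Schwarz gives $\mathcal R\ge\phi_1$.

Finally, rescale each parallel sub-network into $\Theta_s$, and let $\rho_k$ be the Frobenius norm of its first layer. For a positive probability vector $\pi$, multiply its last layer by $\sqrt{\pi_k}$, and divide its first layer and hidden biases by $\sqrt{\pi_k}$. The combined block-diagonal network lies in $\Theta_s$ and has $\|W_1\|_F^2=\sum_k\rho_k^2/\pi_k$. The infimum over $\pi$ is $(\sum_k\rho_k)^2$. ∎

## A.2 Proof of Theorem 1

For $\theta\in\Theta_s$, we have $|f_\theta(x_i)-f_\theta(x_j)|\le\|W_1^T(x_i-x_j)\|_2$. Thus $\hat y=f_\theta(X)$ and $M=W_1W_1^T/\|W_1\|_F$ are feasible in (2), with $\operatorname{tr}M=\|W_1\|_F$. If $W_1=0$, take $M=0$.

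Conversely, let $(\hat y,M)$ be feasible and put $\Sigma=(\operatorname{tr}M)M$. The map $\Sigma^{1/2}x_i\mapsto\hat y_i$ extends to a 1-Lipschitz function on $\mathbb R^d$. By [8], ReLU networks whose weight matrices have spectral norm at most one approximate every such function uniformly on compact sets. Precomposing with $\Sigma^{1/2}$ gives networks in $\Theta_s$ with $\|W_1\|_F\le\operatorname{tr}M$ and predictions arbitrarily close to $\hat y$. A finite convex loss is continuous, and identity layers increase the depth at no cost. ∎

## A.3 Proof of Theorem 2

### Step 1: Random projection

If $M=0$, then $\hat y$ is constant and the output bias suffices. Otherwise, put
$$\Sigma=(\operatorname{tr}M)M,\qquad\Sigma'=\Sigma+\frac{\operatorname{tr}\Sigma}{d}I,\qquad r_{ij}^2=(x_i-x_j)^T\Sigma'(x_i-x_j).$$
Then $|\hat y_i-\hat y_j|\le r_{ij}$. Multiplying $W_1$ and all biases by a positive number scales the output. We may therefore assume $\min_{i\ne j}r_{ij}=1$, and then $\max r_{ij}\le\sqrt{d+1}\,\Delta$.

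Let $m$ be any integer between $1000\log n$ and $1000n$. For Theorem 2 we take the smallest one. Draw independent $g_1,\dots,g_m\sim N(0,\Sigma')$ and set $z_i=(g_l^Tx_i)_{l\le m}$. With probability at least $1/2$, the following all hold.

- **(P1)** For each $i\ne j$, at least $m/4$ coordinates satisfy $|z_{il}-z_{jl}|\ge r_{ij}$.
- **(P2)** For each $i\ne j$, we have $|z_{i1}-z_{j1}|\ge r_{ij}/(10n^2)$ and $\|z_i-z_j\|_\infty\le10nr_{ij}$.
- **(P3)** $\frac1m\sum_l\|g_l\|_2^2\le8\operatorname{tr}\Sigma$.

Indeed, (P1) follows from Hoeffding's inequality and $\Pr(|N(0,1)|\ge1)>0.317$. Property (P2) follows from the Gaussian density and tail bounds, and (P3) from Markov's inequality. We resample until all three hold, and then regard the $z_i$ as fixed.

Order the samples by increasing $z_{i1}$. Define $\partial:\mathbb R^n\to\mathbb R^{n-1}$ by
$$(\partial u)_i=(u_{i+1}-u_i)/r_{i,i+1}.$$
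This map is onto, and its kernel consists of the constants. For a possibly random matrix $U$ with $n$ rows, write
$$[U]=\mathbb E\,(\partial U)(\partial U)^T.$$
Let $z$ be the matrix with rows $z_i$, and set
$$Z=[z]/m,\qquad Y=[\hat y],\qquad\delta=1/(800mn^5).$$
Note that $Y\preceq nI$. Also, if $D_{ij}=(u_i-u_j)^2$, then
$$\partial D\partial^T=-2[u].\tag{3}$$

### Step 2: From Gram matrices to networks

A **plan** of length $T$ from $G$ to $G'$ is a sequence of random matrices $U_1,\dots,U_T$ such that
$$G_0=G,\qquad G_{t-1}\succeq[U_t],\qquad G_t=G_{t-1}-[U_t]+[(U_t)_+],\qquad G_T\succeq G'.$$
We write $G\to_TG'$. Plans can be scaled, concatenated and padded with zero steps. They can be added by joining columns and averaged by choosing one at random. Adding a positive semidefinite matrix to both ends preserves a plan.

Call a plan **efficient** if each $U_t$ can be sampled in time $(nL)^{O(1)}$ and always satisfies $\|\partial U_t\|_F^2\le(nL)^{O(1)}$. Since ReLU is 1-Lipschitz, $\operatorname{tr}G_t$ never increases. In a deterministic plan, therefore,
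$$\|\partial U_t\|_F^2\le\operatorname{tr}G.\tag{4}$$

**Lemma 2.** *An efficient plan $KZ+\delta I\to_{L-2}Y$ yields, in expected polynomial time, an $L$-layer network in $\Theta_s$ of width $(nL)^{O(1)}$ with*
$$f_\theta(X)=\hat y,\qquad W_1W_1^T\preceq\frac{K+1}{m}\sum_lg_lg_l^T.$$

*Proof.* Let $T=L-2$, and let $B$ bound $\|\partial U_t\|_F^2$. Replace each $U_t$ by $N$ independent samples, joined as columns and divided by $\sqrt N$. Each of the $2T$ matrices $[U_t]$ and $[(U_t)_+]$ incurs an expected Frobenius error of at most $B/\sqrt N$. For $N\ge(4TB/\delta)^2$, the errors sum to at most $\delta$ with probability at least $1/2$. The sampled matrices then form a deterministic plan from $KZ+2\delta I$ to $Y$. This can be checked, so we repeat until it holds.

In the first layer, use the weights $\sqrt{K/m}\,g_l$, with biases large enough to keep these neurons active on all samples. They contribute $KZ$ to $[H_1]$. Add the neurons
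$$(mn)^{-1/2}(g_1^Tx-z_{j1})_+,\qquad j=1,\dots,n-1.$$
Applying $\partial$ to their activations gives $(mn)^{-1/2}$ times a diagonal matrix times the lower triangular matrix of ones. The diagonal entries are at least $1/(10n^2)$ by (P2), and the inverse of the triangular matrix has norm at most 2. Hence $[H_1]\succeq KZ+2\delta I$, and $W_1$ satisfies the stated bound.

Suppose now that the current activations satisfy $[H]\succeq G_{t-1}$. Choose $V$ with at most $n-1$ columns and $[V]=G_{t-1}-[U_t]$. Shift its columns to make them nonnegative. Since $[(U_t,V)]\preceq[H]$, the matrix
$$W=(\partial H)^\dagger\,\partial(U_t,V)$$
has norm at most one and satisfies $\partial HW=\partial(U_t,V)$. A suitable bias makes the next preactivations equal to $(U_t,V)$. After the ReLU, their Gram matrix is $G_t$. The same argument, applied to $G_T\succeq Y$, gives the output layer. ∎

### Step 3: Elementary plans

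**Lemma 3.** *For fixed $u,v\in\mathbb R^n$, there are explicit deterministic plans as follows. Functions and products act entrywise.*

*(a) $[u]\to_T(1-\pi^2/T)[\,|u|\,]$ for $T\ge10$.*

*(b) If $\sup|F'|+\mathrm{TV}(F')\le V$ on an interval containing the entries of $u$, then $V^2[u]\to_1[F(u)]$.*

*(c) Let $F$ be even and $2\pi$-periodic, and let it satisfy the bound in (b) on $[0,\pi]$. If $\max u-\min u\le2^J$ for an integer $J\ge1$, then $2V^2[u]\to_{O(J^2)}[F(u)]$.*

*(d) If $|u|,|v|\le1$, then $36([u]+[v])\to_1[uv]$.*

*Proof.* (a) Let $e(t)=(\cos t,\sin t)^T$, $\vartheta_t=\pi-t\pi/T$, and
$$H_t=u_+e(0)^T+\cos^t(\pi/T)\,u_-e(\vartheta_t)^T.$$
Then $[H_0]=[u]$. Use the orthonormal basis $e(\vartheta_{t+1})$, $e(\vartheta_{t+1}-\pi/2)$. The first coordinates of $H_t$ and $H_{t+1}$ agree. The second coordinate of $H_t$ is
$$\sin(\vartheta_{t+1})\,u_+-\cos^t(\pi/T)\sin(\pi/T)\,u_-,$$
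and its positive part is the second coordinate of $H_{t+1}$. Hence $[u]\to_T[u_++\gamma u_-]$, where $\gamma=\cos^T(\pi/T)$. Average this plan with the one for $-u$. By convexity, the endpoint dominates $[\frac{1+\gamma}2|u|]\succeq\gamma^2[|u|]$. Finally, $\gamma^2\ge1-\pi^2/T$.

(b) Piecewise linear interpolation gives $F(u)=c\mathbf 1+\sum_jc_j(u-u_j\mathbf 1)_+$ with $\sum_j|c_j|\le V$. Let $U$ have columns $\sqrt{V|c_j|}(u-u_j\mathbf 1)$. Then $[U]\preceq V^2[u]$, and $[U_+]\succeq[F(u)]$ by Cauchy–Schwarz.

(c) Shift $u$ by a multiple of $2\pi$ into $[0,2^{J+2}\pi]$. Apply the folds $u\mapsto c-|u-c|$ for $c=2^{J+1}\pi,\dots,2\pi,\pi$. They preserve $F(u)$ and bring $u$ into $[0,\pi]$. Implement each by (a) with $T=20(J+2)$. The total factor retained is at least $1-\pi^2/20>1/2$. Then apply (b).

(d) Apply (b), with $F(t)=t^2/4$ and $V=3$, to $u+v$ and $u-v$. Use $[u+v]+[u-v]=2[u]+2[v]$ and $[F(u+v)]+[F(u-v)]\succeq\frac12[uv]$. ∎

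### Step 4: Factoring the Lipschitz slack

For a sufficiently large absolute constant $C_1$, set
$$k=\Big\lceil\frac{\log L}{128}\Big\rceil,\qquad q=\Big\lceil\frac{C_1\log(nL)}k\Big\rceil=O\Big(1+\frac{\log n}{\log L}\Big).$$

**Lemma 4.** *There are random vectors $a,b\in\mathbb R^n_{\ge0}$, with $a_ib_i=0$ almost surely for every $i$, and numbers $\kappa=\Theta(q)$ and $1\le\Lambda=O(2^{8k}\lambda)$, with the following properties.*

*(i) $\partial\,\mathbb E[ab^T+ba^T]\,\partial^T=Y-\kappa Z+E$, where $\|E\|_2\le\delta/4$.*

*(ii) There is an efficient plan $\Lambda(Y+\kappa Z)\to_{O(\lambda^2+k)}[a]+[b]$.*

*(iii) The pair $(a,b)$ can be sampled in polynomial time, and $\|\partial a\|_2,\|\partial b\|_2\le(nL)^{O(1)}$.*

*Proof.* We first construct kernels on points $\xi=(\zeta,\upsilon)\in\mathbb R^m\times\mathbb R$, and later evaluate them at multiples of $\xi_i=(z_i,\hat y_i)$. Call a kernel **factorable** if it equals $\mathbb E[f(\xi)g(\xi')]$ for nonnegative random functions $f,g$. Nonnegative combinations and products of factorable kernels are factorable, by mixtures and independent products respectively.

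If $|f|,|g|\le c$ and $\varepsilon$ is an independent random sign, then
$$c^2\pm\mathbb E[f(\xi)g(\xi')]=\mathbb E[(c+\varepsilon f(\xi))(c\pm\varepsilon g(\xi'))]\tag{5}$$
is factorable. All phases $\varphi,\varphi_j$ below are independent and uniform on $[0,2\pi]$.

**The basic kernels.** For $j\le q$, independently draw $l_j$ uniformly from $\{1,\dots,m\}$, $\tau_j$ uniformly from $[-1,1]$, and $\iota_j\sim\mathrm{Bernoulli}(1/3)$. Define
$$\omega=\sum_{j\le q}\iota_j\tau_je_{l_j},\qquad\phi(\zeta)=\cos(\omega^T\zeta+\varphi),\qquad\Phi(\zeta)=\frac1{\sqrt2}\prod_{j\le q}\sqrt{\tfrac23}\big(1+\cos(\tau_j\zeta_{l_j}+\varphi_j)\big).$$
Direct computation gives $\mathbb E\,\omega\omega^T=\frac q{9m}I$ and
$$P:=\mathbb E[\phi(\zeta)\phi(\zeta')]=\mathbb E[\Phi(\zeta)\Phi(\zeta')]=\tfrac12h(\zeta-\zeta')^q,\qquad h(v)=\frac23+\frac1{3m}\sum_l\frac{\sin v_l}{v_l}.\tag{6}$$
The kernel $P$ is factorable because $\Phi\ge0$, and $1-P$ is factorable by (5). So is
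$$B:=4\,\mathbb E[\phi(\zeta)_+\phi(\zeta')_-]=\mathbb E[|\phi(\zeta)|\,|\phi(\zeta')|]-P.$$

We claim that $B+P-\frac16$ is factorable as well. The Fourier series
$$|\cos t|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}\cos2jt}{4j^2-1}$$
splits as $\frac2\pi+f_1+f_2$, where $f_1$ is the term $j=1$. We have $|f_1|\le\frac4{3\pi}$ and $|f_2|\le\frac2{3\pi}$. Cross terms vanish when the phase is averaged, so $B+P$ equals $4/\pi^2$ plus the second-moment kernels of $f_1(\omega^T\zeta+\varphi)$ and $f_2(\omega^T\zeta+\varphi)$. Applying (5) to these two kernels leaves the constant
$$\frac4{\pi^2}-\frac{16}{9\pi^2}-\frac4{9\pi^2}=\frac{16}{9\pi^2}>\frac16,$$
which proves the claim.

For the last coordinate, define
$$\eta(\upsilon-\upsilon')=\mathbb E\big[(\cos(\upsilon+\varphi)-\tfrac12)_+\,(-\cos(\upsilon'+\varphi)-\tfrac12)_+\big].$$
The kernel $\eta$ is factorable by definition, and $1-\eta$ is factorable by (5). The function $\eta$ is even and vanishes on $[-1,1]$. As a correlation of two Lipschitz periodic functions, it is $C^2$ with bounded first and second derivatives.

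**An identity at one scale.** Put
$$Q_\pm(p)=\sum_{j=0}^k\binom kj\Big(\frac1{12}-\frac jk\Big)_\pm p^j(1-p)^{k-j}.$$
Then $Q_+(p)-Q_-(p)=\frac1{12}-p$, and $Q_+(P)$ is factorable. Therefore
$$\Psi:=B-\frac\eta{12}+\eta\,Q_-(P)=(1-\eta)B+\eta\Big(B+P-\frac16\Big)+\eta\,Q_+(P)\tag{7}$$
is factorable. It is an even function of $\xi-\xi'$. Write $\Psi(\xi-\xi')=\mathbb E[a_0(\xi)b_0(\xi')]$. Since $\Psi(0)=0$, we have $a_0(\xi)b_0(\xi)=0$ almost surely for each $\xi$.

We record the form of this factorization. A **wave** is a function $F(\omega^T\zeta+\varphi)$ or $F(\upsilon+\varphi)$, where $F$ belongs to a fixed finite list of continuous, even, $2\pi$-periodic, piecewise smooth functions bounded by one. The list consists of the functions used above, normalized, together with $\cos$ and the constant 1. Expand the right side of (7), and choose a term with probability proportional to its coefficient. The coefficients sum to some $c_0=O(5^k)$. Given the term, each of $a_0,b_0$ is $\sqrt{c_0}$ times a product of at most $k+1$ independent factors. Every factor is a wave or a copy of $\Phi$.

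**Averaging over scales.** We can write $B=\mathbb E\,w(\omega^T(\zeta-\zeta'))$, where
$$w(t)=4\,\mathbb E[(\cos(\varphi+t))_+(\cos\varphi)_-].$$
The integrand is nonzero with probability $O(|t|)$, and both factors are then at most $|t|$. Hence $0\le w(t)=O(\min\{1,|t|^3\})$. The constants
$$c_w=\int_0^\infty w(t)t^{-3}dt,\qquad c_\eta=\int_0^\infty\eta(t)t^{-3}dt$$
are therefore finite and positive. A change of variables gives
$$\int_0^\infty s\,w(t/s)\,ds=c_wt^2,\qquad\int_0^\infty s\,\eta(t/s)\,ds=c_\eta t^2.$$

Let $R=2^{C_2\lambda}$ for a sufficiently large constant $C_2$, and draw $\ln s$ uniformly from $[-\ln R,\ln R]$. Define
$$a_i=\sqrt{6\ln R/c_\eta}\;s\,a_0(\xi_i/s),\qquad b_i=\sqrt{6\ln R/c_\eta}\;s\,b_0(\xi_i/s).$$
With $\kappa=4c_wq/(3c_\eta)$, we obtain
$$\mathbb E[a_ib_j]=\frac3{c_\eta}\int_{1/R}^Rs\,\Psi\Big(\frac{\xi_i-\xi_j}s\Big)ds=\frac14\Big(\frac\kappa m\|z_i-z_j\|_2^2-(\hat y_i-\hat y_j)^2\Big)+e_{ij}+e'_{ij}.\tag{8}$$
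Here $e$ comes from truncating the integrals of $B$ and $\eta$, and $e'$ is the contribution of $\eta\,Q_-(P)$.

**Proof of (i).** By (3) and (8), identity (i) holds with $E=2\partial(e+e')\partial^T$. Since $\|\omega\|_1\le q$ and $R\ge\max r_{ij}$,
$$|e_{ij}|=O\big(R^{-2}+q^3\|z_i-z_j\|_\infty^3/R\big).$$
As $r_{i,i+1}\ge1$, a large enough $C_2$ gives $\|2\partial e\partial^T\|_2\le\delta/8$.

The bound on $e'$ is where the Lipschitz constraints of (2) are essential. Suppose $\eta((\hat y_i-\hat y_j)/s)\ne0$. Then $s<|\hat y_i-\hat y_j|\le r_{ij}$. Since $\sin t/t\le0.85$ for $|t|\ge1$, property (P1) gives
$$h((z_i-z_j)/s)\le0.99.$$
Fix a smooth cutoff $\chi$ that equals one below $0.99$ and zero above $0.995$, and set $\psi(t)=\chi(t)Q_-(t^q/2)$. On every pair of samples and at every scale, $\eta\,Q_-(P)$ agrees with
$$\Omega(\zeta,\upsilon):=\eta(\upsilon)\,\psi(h(\zeta))$$
evaluated at $(\xi_i-\xi_j)/s$.

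All monomials of $Q_-(t^q/2)$ have degree between $kq/12$ and $kq$. The absolute values of their coefficients sum to at most $2^k$. Thus
$$\|\psi\|_{C^2[0,1]}=O\big((kq)^2\,2^k\,0.995^{kq/12}\big).$$
Increasing $C_1$ makes this smaller than any prescribed negative power of $nL$.

The function $h$ takes values in $[0,1]$. Its first and second derivatives along directions of $\ell_\infty$ norm one are bounded by one. Hence, everywhere,
$$|D_vD_{v'}\Omega|=O(\|\psi\|_{C^2})\,\|v\|_\infty\|v'\|_\infty.$$
The same bound holds for $s^2\Omega(\cdot/s)$. Each entry of $\partial e'\partial^T$ is a constant times an integral, against $ds/s$, of a normalized mixed second difference of this function. By (P2), $\|\xi_{i+1}-\xi_i\|_\infty\le10nr_{i,i+1}$. It follows that
$$\|2\partial e'\partial^T\|_2=O(n^3\lambda\|\psi\|_{C^2})\le\delta/8,$$
where we used $\lambda\le L$. This proves (i).

**Proof of (ii).** Form $\tilde a$ from $a$ by replacing each factor $\Phi$ with an independent copy of $\phi$. By independence and (6), $[\tilde a]=[a]$. The replacement loses nonnegativity, which is not needed here, and it makes every factor bounded by one.

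Condition on all the randomness. Then
$$\tilde a=\sqrt{6c_0\ln R/c_\eta}\;s\prod_{j}F_j(v_j),$$
with at most $k+1$ factors. Each $v_j$ is $z\omega_j/s+\varphi_j\mathbf 1$ or $\hat y/s+\varphi_j\mathbf 1$, so its range is at most $2^{O(\lambda)}$. Lemma 3(c), followed by at most $k$ uses of Lemma 3(d), gives a deterministic plan of length $O(\lambda^2+k)$ from
$$O(180^k\lambda)\sum_js^2[v_j]$$
to the Gram matrix of this realization of $\tilde a$.

The scale cancels in the starting matrix: $s^2[v_j]$ is either $Y$ or $[z\omega_j]$, and the latter averages to $qZ/9$. Averaging the plans, and doing the same for $b$, gives (ii) with $\Lambda=O(k\,180^k\lambda)=O(2^{8k}\lambda)$. Every starting matrix has polynomially bounded trace, so the plan is efficient by (4).

**Proof of (iii).** The functions $a_0,b_0$ are explicit. Their Lipschitz constants with respect to $\ell_\infty$ are $2^{O(kq)}=(nL)^{O(1)}$. The rescaling $s\,a_0(\cdot/s)$ preserves the Lipschitz constant, so (P2) gives the claim. ∎

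### Step 5: Amplification

Let $A=[a]+[b]$. We claim that there is an efficient plan
$$Y+2\kappa Z+\tfrac\delta2I\ \to_{O(\Lambda^2+\lambda^2+k)}\ 2Y.\tag{9}$$
First use Lemma 4(ii) to convert $\frac12(Y+\kappa Z)$ into $A/(2\Lambda)$. This reaches
$$G_0=\tfrac12Y+\tfrac32\kappa Z+\tfrac\delta2I+\frac A{2\Lambda}.$$
Next choose
$$T=\lceil72\Lambda^2\rceil,\qquad\mu_1=(8\Lambda)^{-1/2},\qquad\mu_2=\frac3{2T\mu_1}.$$
Then $T\mu_2^2\le1/(4\Lambda)$ and $\mu_2\le\mu_1$.

Use $u=\mu_1a-\mu_2b$ in each of the next $T$ steps. Because $a$ and $b$ are nonnegative with disjoint supports, $u_+=\mu_1a$. By Lemma 4(i), each step adds
$$[u_+]-[u]=\mu_1\mu_2(Y-\kappa Z+E)-\mu_2^2[b].$$
After $t\le T$ steps, with $\sigma=t\mu_1\mu_2\le3/2$, we have
$$G_t\succeq(\tfrac12+\sigma)Y+(\tfrac32-\sigma)\kappa Z+\frac A{4\Lambda}.$$
Since $[u]\preceq2\mu_1^2A=A/(4\Lambda)$, every step is admissible. At $t=T$ we get $G_T\succeq2Y$, which proves (9).

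Choose $J=O(\log n)$ with $2^{-J}n\le\delta/2$, so that $2^{-J}Y\preceq\frac\delta2I$. Apply (9) scaled successively by $2^{-J},2^{-J+1},\dots,2^{-1}$. These factors sum to less than one, so
$$2\kappa Z+\delta I\ \to\ Y.$$
The total length is
$$O(2^{16k}\lambda^2\log n)=O(L^{1/8}\lambda^3)=O(L^{7/8}),$$
which is at most $L-2$ when $C$ is large. Pad the plan and apply Lemma 2. The resulting network has $\operatorname{rank}W_1\le m$, and by (P3),
$$\|W_1\|_F^2\le8(2\kappa+1)\operatorname{tr}\Sigma=O\Big(1+\frac{\log n}{\log L}\Big)(\operatorname{tr}M)^2.$$
The loss is unchanged and nonnegative, so the bound on the objective follows. ∎

## A.4 Proof of Theorem 3

**The data.** Let $d=\lceil32\ln n\rceil$. Draw $x_i\in\{\pm1\}^d$ and $y_i\in\{\pm1\}$ independently and uniformly. Let $D=\lfloor c_0d\rfloor$, where the constant $c_0>0$ is small enough that the number $N$ of characters
$$\chi_S(x)=\prod_{l\in S}x_l,\qquad1\le|S|\le D,$$
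is at most $n^{1/10}$. Let $\mathcal P$ be the unit sphere of their span in $L^2(\{\pm1\}^d)$.

For $u\in\mathbb R^n$, let $\bar u$ and $\sigma_u^2$ be its empirical mean and variance. Let $c(u)\in\mathbb R^N$ be the vector of its empirical covariances with these characters. Put $\epsilon=n^{-1/6}$. With probability tending to one, the following hold.

1. For all $i\ne j$, we have $\|x_i-x_j\|_2^2\ge d$.
2. $\sigma_y^2-\|c(y)\|_2^2\ge9/16$.
3. For every $p\in\mathcal P$, a uniform index $I$ and a uniform point $x$ of the cube can be coupled so that $\mathbb E(p(x_I)-p(x))^2\le\epsilon^2$.

The first property follows from Hoeffding's inequality. The second follows from $\mathbb E[\bar y^2+\|c(y)\|_2^2]\le(N+1)/n$.

For the third, we use the fact that the expected uniform deviation between empirical and true probabilities, over a class of VC dimension $v$, is $O(\sqrt{v/n})$ [19]. The sets $\{p\le t\}$ have VC dimension at most $N+1$. Also, $|p|\le\sqrt N$. The squared 2-Wasserstein distance between the two laws of $p$ is therefore at most $4N$ times the uniform distance between their distribution functions. Its supremum over $\mathcal P$ has expectation $O(N^{3/2}n^{-1/2})=o(\epsilon^2)$.

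Fix such data. Then $\Delta\le2$, and $\hat y=y$, $M=(2/d)I$ is feasible in (2). As $y$ is nonconstant,
$$0<p_{\rm cvx}\le2\beta.\tag{10}$$

**A progress measure.** Fix a small constant $c_1>0$. If $Ld>n^{c_1}$, the theorem follows from $p_L^*\ge p_{\rm cvx}$. Otherwise, set
$$\tau=\ln(Ld)/D,\qquad\rho=1-\tau.$$
By the choice of $c_1$, we have $1/d\le\tau\le1/2$ and $\epsilon\le1/(3Ld)$. Define the quadratic form
$$\Gamma(u)=\sigma_u^2-\sum_{1\le|S|\le D}\rho^{|S|}c_S(u)^2,$$
and write $\Gamma(u,v)$ for its bilinear form.

By property 3, the empirical standard deviation of each $p\in\mathcal P$ is within $\epsilon$ of one. Hence $\|c(u)\|_2\le(1+\epsilon)\sigma_u$. Since $\rho(1+\epsilon)^2\le1$, we obtain $0\le\Gamma(u)\le\sigma_u^2$.

We claim that a ReLU barely increases $\Gamma$:
$$\Gamma(u_+)\le\Gamma(u)+\frac4{Ld}\sigma_u^2\qquad\text{for every }u\in\mathbb R^n.\tag{11}$$

For $a\in\mathbb R^n_{\ge0}$, consider the nonnegative functions on the cube with mean $\bar a$ and variance at most $\sigma_a^2$. Their vectors of Fourier coefficients of degrees $1,\dots,D$ form a compact convex set $\mathcal K$. Given $p\in\mathcal P$, use the coupling in property 3 and set $f(x)=\mathbb E[a_I\mid x]$. This is one of the functions considered. Identifying $p$ with its coefficient vector, we have
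$$|\langle c(a),p\rangle-\mathbb E[f(x)p(x)]|=\big|\mathbb E[(a_I-\bar a)(p(x_I)-p(x))]\big|\le\epsilon\sigma_a.$$
Since this holds in every unit direction $p$, the separation theorem gives $\operatorname{dist}(c(a),\mathcal K)\le\epsilon\sigma_a$.

Apply this to $a=u_+$ and $b=u_-$, and let $f$ and $g$ be corresponding nonnegative functions on the cube. The noise kernel $\prod_l(1+\rho x_lx_l')$ is nonnegative, so
$$\bar a\bar b+\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)\hat g(S)\ge0.$$
The terms of degree above $D$ contribute at most $\rho^D\sigma_a\sigma_b\le\sigma_a\sigma_b/(Ld)$ in absolute value. Replacing the remaining coefficients by $c(a)$ and $c(b)$ changes the sum by at most $3\epsilon\sigma_a\sigma_b$. The empirical covariance of $a$ and $b$ is $-\bar a\bar b$, because their supports are disjoint. Thus
$$\Gamma(a,b)\le\frac{2\sigma_a\sigma_b}{Ld}\le\frac{2\sigma_u^2}{Ld}.$$
Now (11) follows from $\Gamma(u)=\Gamma(a)+\Gamma(b)-2\Gamma(a,b)$.

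**Propagation through a network.** Let $u=Xw$ for a unit vector $w$. Then $(1-\epsilon)^2\le\sigma_u^2\le2$. Moreover, $\sum_lw_lc_{\{l\}}(u)=\sigma_u^2$, so Cauchy–Schwarz gives
$$\Gamma(u)\le\sigma_u^2(1-\rho\sigma_u^2)\le4\tau.$$

Take $\theta\in\Theta_s$, and sum $\Gamma$ over the neurons of each layer. For the first preactivations, the sum is at most $4\tau\|W_1\|_F^2$. Biases do not change it, and linear maps of norm at most one do not increase it. The sum of the variances never exceeds $2\|W_1\|_F^2$. Applying (11) at each hidden layer gives
$$\Gamma(f_\theta(X))\le(4\tau+8/d)\|W_1\|_F^2\le12\tau\|W_1\|_F^2.$$

If the mean squared error is at most $1/16$, property 2 and the triangle inequality give $\sqrt{\Gamma(f_\theta(X))}\ge\frac34-\frac14$. Hence
$$\|W_1\|_F^2\ge\frac1{48\tau}=\frac D{48\ln(Ld)}.\tag{12}$$
Therefore $p_L^*\ge\min\{1/16,\ \beta/\sqrt{48\tau}\}=\beta/\sqrt{48\tau}$ for large $n$. Comparing with (10) proves the theorem. ∎

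## A.5 Proof of Corollary 1

The product of spectral norms bounds the Lipschitz constant, so the stated convex program is a lower bound.

For the rounding, project onto the span of the differences $x_i-x_j$, which has dimension less than $n$. Run the proof of Theorem 2 with $\Sigma=t^2I$ and $m=1000n$. An $m\times d'$ standard Gaussian matrix has expected spectral norm at most $\sqrt m+\sqrt{d'}$ [19]. By Markov's inequality, we may therefore replace (P3) by
$$\frac1m\sum_lg_lg_l^T\preceq128\,t^2I.$$
Lemma 2 then gives $\|W_1\|_2=O(\sqrt q\,t)$, with all later norms at most one.

On the data of Theorem 3, the labels are $2/\sqrt d$-Lipschitz. Any nonconstant network can be rescaled so that $\|W_l\|_2=1$ for $l\ge2$. Its product of spectral norms is then $\|W_1\|_2\ge\|W_1\|_F/\sqrt d$, so (12) gives the same gap.

Finally, suppose that this product is at most $2A/\sqrt d$ and the mean squared error is at most $1/16$. Either $Ld>n^{c_1}$, or (12) gives $\ln(Ld)\ge D/(192A^2)$. In both cases, $L\ge2^{\Omega(d/A^2)}/d$. ∎
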